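# Protein Threading by Linear Programming: The Worst-Case Integrality Gap

Claude

*Autonomous unpublished manuscript*

**Abstract.** The linear relaxation used by the threading program RAPTOR is integral on about 99 percent of tested instances. We determine how far from integral it can be, measured by the integrality gap for maximizing arbitrary nonnegative pairwise gains. For every contact graph, the supremum of the gap over all sequence lengths is exactly the largest number of edges that span one loop. With $M$ cores and $n$ positions per core, the worst gap has order $\min\{M^2,n^2,M+n\}$, up to the cube of a logarithm. Its supremum over $n$ is exactly $\lfloor M^2/4\rfloor$, and its supremum over $M$ is $(1/4+o(1))n^2$. Each of these lower bounds is witnessed by violated clique inequalities on the pairwise variables. Adding an explicit family of such inequalities, of the same order as the number of variables, lowers the supremum for $M$ cores to exactly $M/2$.

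**Keywords:** Protein Threading, Integer Program, Integrality Gap, Cutwidth, Clique Inequality

## 1 Introduction and Previous Work

Protein threading predicts a structure by placing the cores of a known template, in order, along a query sequence. With pairwise scores and variable gaps, finding the best placement is NP-hard [Lathrop, 1994]. Integer programming nevertheless works very well [Xu *et al.*, 2003, Andonov *et al.*, 2004].

Xu, Li and Xu [Xu *et al.*, 2004] studied the reasons for this success. They proved that the RAPTOR relaxation implies all clique inequalities on its singleton variables $x$, and those on its pairwise variables $y$ that have two terms. They also proved that it is integral when only adjacent cores interact. About 99 percent of their test instances had integral optima, so they did not pursue larger $y$-cliques. Yanev *et al.* [Yanev *et al.*, 2008] showed the converse of the integrality theorem: with at least three positions per core, any contact between nonadjacent cores creates a fractional vertex. Akutsu and Miyano [Akutsu & Miyano, 1999] gave hardness results and combinatorial approximation algorithms for threading.

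These works tell us when the relaxation can fail. We ask by how much it can fail, and which feature of the template determines the amount. We know of no earlier result on this question.

We use the following form of the model.

(1) The template has $M\ge2$ cores, of lengths $len_1,\dots,len_M$. Its contact graph $G=([M],E)$ contains every edge $(i,i+1)$. Edges are written $(i,j)$ with $i<j$, and $[M]=\{1,\dots,M\}$.

(2) The sequence has length $N$. As in [Yanev *et al.*, 2008], the *position* of a core is its starting index minus the total length of the earlier cores. Positions lie in $[n]$, where $n=N+1-\sum_i len_i$. We assume $n\ge2$.

(3) No positions are pruned and loops have no maximum length. Any minimum loop length is absorbed into the core lengths.

An *alignment* is then a sequence $1\le l_1\le\dots\le l_M\le n$. A *partial alignment* is a nondecreasing placement of some of the cores. It always extends to an alignment.

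The variable $x_{i,a}$ stands for the event $l_i=a$. For $(i,j)\in E$ and $a\le b$, the variable $y_{ij}(a,b)$ stands for $l_i=a,\ l_j=b$. The relaxed constraints are

$$\sum_a x_{i,a}=1,\qquad \sum_{b\ge a}y_{ij}(a,b)=x_{i,a},\qquad \sum_{a\le b}y_{ij}(a,b)=x_{j,b},\qquad x,y\ge0. \tag{1}$$

We maximize $\sum w_{ij}(a,b)\,y_{ij}(a,b)$, where the *gains* $w$ are nonnegative. Any energy minimization can be put in this form: fold the singleton scores into the pairwise tables, and subtract each table from its largest entry. All ratios below refer to the form with nonnegative gains.

**Definition 1.** *The gap $\Gamma(G,n)$ is the supremum, over nonzero $w\ge0$, of the optimum over (1) divided by the best value of an alignment. $\Gamma(M,n)$ is the maximum of $\Gamma(G,n)$ over contact graphs with $M$ cores.*

**Definition 2.** *An edge $(i,j)$ spans loop $t$ if $i\le t<j$. The cutwidth $\mathrm{cw}(G)$ is the largest number of edges that span one loop.*

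Cutwidth is always taken in the given order of the cores. The path has cutwidth 1, and the complete graph has cutwidth $\lfloor M^2/4\rfloor$.

Section 2 proves that $\sup_n\Gamma(G,n)=\mathrm{cw}(G)$ for every $G$ (Theorem 1). It then finds $\sup_M\Gamma(M,n)$ asymptotically (Theorem 2), and $\Gamma(M,n)$ up to logarithmic factors (Theorem 3). Section 3 measures the effect of $y$-clique cuts (Theorem 4). Section 4 concludes. The appendix gives an example and shows that the lower bounds in terms of $G$, $M$ and $n$ hold for a fixed two-letter contact potential.

## 2 Theoretical Analysis

We obtain lower bounds from fractional solutions that put a large weight on a clique of $y$ variables. We obtain upper bounds by dominating a fractional solution with a combination of alignments, a standard view of integrality gaps [Carr & Vempala, 2002].

### 2.1 Completing and Covering Fractional Solutions

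**Definition 3.** *Two distinct $y$ variables conflict if no alignment sets both to 1. A $y$-clique is a set of pairwise conflicting $y$ variables. Its inequality says that their sum is at most 1.*

Suppose that a $y$-clique has sum $S$ at a feasible solution. Giving gain 1 to its variables and gain 0 to all others shows that the gap is at least $S$.

**Definition 4.** *Fix a feasible $(x,y)$. A finite measure $\mu$ on alignments covers $y_{ij}(a,b)$ if $\mu\{l_i=a,\ l_j=b\}\ge y_{ij}(a,b)$.*

If a measure of total mass $\rho$ covers every $y$ variable, then the value of $(x,y)$ is at most $\rho$ times the best value of an alignment. Different classes of variables may be covered separately, by adding the measures. It is enough to specify partial alignments.

For a feasible solution, put $F_i(c)=\sum_{a\le c}x_{i,a}$. For each edge, (1) gives

$$F_i(c)-F_j(c)=\sum_{a\le c<b}y_{ij}(a,b). \tag{2}$$

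Hence $F_i(c)$ is nonincreasing in $i$. The quantile

$$q_i(u)=\min\{a:F_i(a)\ge u\},\qquad 0<u\le1,$$

is therefore nondecreasing in both $i$ and $u$. For uniform $u$, it equals $a$ with probability $x_{i,a}$.

There is a standard converse. Suppose that two nonnegative vectors on $[n]$ have equal totals, and that each cumulative sum of the first is at least the corresponding sum of the second. Pairing equal quantiles gives a nonnegative table, supported on $a\le b$, with these vectors as its marginals.

It follows that $\Gamma(M,n)$ is nondecreasing in both arguments. A new last core with zero gains can be placed at position $n$. A new position $n+1$ with zero gains does not help an alignment, since moving its cores to $n$ cannot decrease the value.

**Lemma 1.** *Take a list of $Z$ alignments and a set $Q$ of $y$ variables. Suppose that, on each edge $(i,j)$, the variables $y_{ij}(a,b)\in Q$ have pairwise disjoint intervals $[a,b]$. Suppose also that, for each such variable, the list contains*

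- *an alignment with $l_i=a$;*
- *an alignment with $l_j=b$;*
- *for each $c$ with $a\le c<b$, an alignment with $l_i\le c<l_j$.*

*Then some feasible solution gives every variable of $Q$ a value of at least $1/Z$.*

*Proof.* Let $x$ be the average of the listed alignments, and fix an edge $(i,j)$. For each $y_{ij}(a,b)\in Q$, reserve $1/Z$ for this variable and subtract $1/Z$ from copies of $x_{i,a}$ and $x_{j,b}$. By disjointness and the first two conditions, the two residual vectors are nonnegative. Their totals are equal.

The difference $F_i(c)-F_j(c)$ drops only if a reserved variable has $a\le c<b$. It then drops by exactly $1/Z$, and by the third condition it was at least $1/Z$. So the residual vectors can be paired by quantiles. Adding the reserved amounts gives $y_{ij}$. Each edge is treated independently. ∎

Call a set of edges $(i_1,j_1),\dots,(i_r,j_r)$ a *series* if $j_k\le i_{k+1}$ for all $k<r$. The next lemma is the usual greedy coloring of intervals.

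**Lemma 2.** *The edges of an ordered graph of cutwidth $k$ can be partitioned into at most $k$ series.*

*Proof.* Process the edges in order of their left ends. Every earlier edge that shares a loop with $(i,j)$ spans loop $i$. There are at most $k-1$ such edges, so one of $k$ colors is free for $(i,j)$. ∎

### 2.2 The Gap of a Given Contact Graph

We now make all the edges over one loop mutually exclusive for alignments, while the relaxation collects almost the full gain on each of them.

**Theorem 1.** *For every contact graph $G$ and every $n$, we have $\Gamma(G,n)\le\mathrm{cw}(G)$. Choose a loop spanned by $\mathrm{cw}(G)$ edges, and let $m$ be the number of distinct ends of these edges. If $K\ge1$ is an integer and $n\ge Km+2$, then some $y$-clique has sum at least*

$$\mathrm{cw}(G)\cdot\frac{K}{K+m-2}$$

*at a feasible solution. Hence $\sup_n\Gamma(G,n)=\mathrm{cw}(G)$ and $\sup_n\Gamma(M,n)=\lfloor M^2/4\rfloor$.*

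*Proof.* *Upper bound.* Partition $E$ by Lemma 2. Extend each series to an increasing path from core 1 to core $M$, using edges between adjacent cores. Draw $l_1$ from $x_1$. Along each path edge $(i,j)$, given $l_i=a$, choose $l_j=b$ with probability $y_{ij}(a,b)/x_{i,a}$. By (1), this partial alignment has distribution $y_{ij}$ on every path edge. Thus mass 1 covers a series, and mass $\mathrm{cw}(G)$ covers $E$. This step is the path decomposition of [Xu *et al.*, 2004, Theorem 3].

*The clique.* Let the ends of the spanning edges be $i_1<\dots<i_m$, with the first $p$ on the left of the chosen loop. Define

$$\varphi(r)=\begin{cases}p+1-r,& r\le p,\\ m+p+1-r,& r>p,\end{cases}\qquad s(k,r)=1+(k-1)m+\varphi(r)\quad(k\in[K]).$$

The positions $s(k,1),\dots,s(k,m)$ form *window* $k$. Within a window, the left cores have their slots in reverse order, followed by the right cores in reverse order. Let

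$$Q=\{\,y_{i_ri_t}(s(k,r),s(k,t)) : k\in[K],\ r\le p<t,\ (i_r,i_t)\in E\,\}.$$

Then $|Q|=K\,\mathrm{cw}(G)$.

Suppose that an alignment sets to 1 the variables indexed by $(k,r,t)$ and $(k',r',t')$. From $i_r<i_{t'}$ we get $k\le k'$, and from $i_{r'}<i_t$ we get $k'\le k$. So both variables use the same window. Since the slots on each side are reversed, $r=r'$ and $t=t'$. Hence $Q$ is a $y$-clique.

*The fractional solution.* Set $s(k,r)=1$ for $k<1$ and $s(k,r)=n$ for $k>K$. Put $\delta(r)=r$ for $r\le p$, and $\delta(r)=r-1$ for $r>p$. For each integer $z$ with $2-m\le z\le K-1$, place every core $i_r$ at position $s(z+\delta(r),r)$.

This is a partial alignment. Indeed, the window index rises by one from $r$ to $r+1$, except at $r=p$, where it stays fixed and $\varphi(p)<\varphi(p+1)$. Extending these placements gives a list of $Z=K+m-2$ alignments.

Consider the variable indexed by $(k,r,t)$, with $a=s(k,r)$ and $b=s(k,t)$. The alignment $z=k-\delta(t)$ has $l_{i_t}=b$. The alignment $z=k-\delta(r)$ has $l_{i_r}=a$ and $l_{i_t}\ge b$. Both values of $z$ are in range, because $1\le\delta\le m-1$. Variables on the same edge lie in different windows, so Lemma 1 applies. It gives a feasible solution at which $Q$ has sum at least $|Q|/Z$. ∎

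For even $M$, consider the ladder that joins each core $i\le M/2$ to core $M+1-i$. It has maximum degree at most 3 and no crossing edges, so dynamic programming threads it exactly [Akutsu & Miyano, 1999, Yanev *et al.*, 2008]. Yet its gap approaches $M/2$.

### 2.3 The Gap for a Given Number of Positions

When the cores nearly fill the sequence, $n$ is small and the construction above has no room. Exchanging the roles of cores and positions gives a second construction, which is asymptotically optimal.

**Theorem 2.** *For all $M$ and $n$,*

$$\Gamma(M,n)\le\min\{n^2,\ n^2/4+4n^{5/3}\}.$$

*For every integer $T\ge1$, some contact graph with $Tn$ cores has a $y$-clique whose sum is at least $\lfloor n^2/4\rfloor\, T/(T+n-2)$ at a feasible solution. Hence $\sup_M\Gamma(M,n)=(1/4+o(1))n^2$.*

*Proof.* *Lower bound.* Put $p=\lfloor n/2\rfloor$. Divide the cores into $T$ consecutive groups of size $n$, and label the cores of each group, in order,

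$$p,\ p-1,\ \dots,\ 1,\ n,\ n-1,\ \dots,\ p+1.$$

Let $i(k,a)$ be the core of group $k$ with label $a$. Join $i(k,a)$ to $i(k,b)$ whenever $a\le p<b$, and let $Q$ consist of the variables $y_{i(k,a)\,i(k,b)}(a,b)$ on these edges. Then $|Q|=T\lfloor n^2/4\rfloor$.

Two variables from one group conflict because the labels on each side are reversed. Two variables from different groups conflict because they put an earlier core above position $p$ and a later core at or below it. So $Q$ is a $y$-clique.

Call the loop between $i(k,1)$ and $i(k,n)$ the *middle* of group $k$. Let $g(t)$ count the middles before core $t$. For each integer $z$ with $2-T\le z\le n-1$, take the alignment $l_t=z+g(t)$, truncated to $[1,n]$. For any $k\in[T]$ and $c\in[n-1]$, the choice $z=c+1-k$ puts the first part of group $k$ at $c$ and its second part at $c+1$. Lemma 1 therefore applies with $Z=T+n-2$.

*Upper bound.* Fix a feasible solution, and put $h=n^{2/3}$ and $\eta=n^{-2/3}$. For a variable $y_{ij}(a,b)$, write $f=F_i(a)-F_j(a)$. If $a<b$, then $f\ge y_{ij}(a,b)$ by (2). We cover three classes of variables.

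**Class 1: $b-a<h$.** For each such pair $a\le b$, draw $u$ uniformly from $(0,1]$. Put core $t$ at $a$ if $u\le F_t(a)$, and at $b$ otherwise. The event $l_i=a,\ l_j=b$ has probability $f$ if $a<b$, and probability 1 if $a=b$. So mass 1 per pair suffices, for a total of at most $n\lceil h\rceil\le2n^{5/3}$. Applied to all pairs $a\le b$, the same construction proves $\Gamma(M,n)\le n^2$.

**Class 2: $b-a\ge h$ and $f\ge\eta$.** For each $a$, draw $u$ and $v$ independently and uniformly from $(0,1]$. Put core $t$ at $a$ if $u\le F_t(a)$, and at $\max\{a,q_t(v)\}$ otherwise. This is an alignment, and

$$\Pr[l_i=a,\ l_j=b]\ge f\,x_{j,b}\ge\eta\,y_{ij}(a,b).$$

So total mass $n/\eta=n^{5/3}$ suffices.

**Class 3: $b-a\ge h$ and $f<\eta$.** Apply Lemma 2 to the complete graph on the positions, and delete the pairs with $b-a<h$. This leaves at most $n^2/4$ series. Consider one of them, $(a_1,b_1),\dots,(a_r,b_r)$, and note that $r\le n/h=n^{1/3}$.

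Let $u$ range over $(0,1+2\eta r]$ with Lebesgue measure, and set $u_k=u-2\eta k$. At stage $k$, place core $t$

$$\text{at }a_k\ \text{ if } u_k\le F_t(a_k)<u_k+\eta,\qquad \text{at }b_k\ \text{ if } u_k-\eta<F_t(a_k)<u_k.$$

Within a stage, the cores placed at $a_k$ precede those placed at $b_k$. If $t$ is placed at stage $k$ and $t'$ at stage $k'>k$, then

$$F_t(a_{k'})\ge F_t(a_k)>u_k-\eta\ge u_{k'}+\eta>F_{t'}(a_{k'}),$$

so $t<t'$. Since $b_k\le a_{k'}$, the stages together define a partial alignment.

Take a variable of this class with $(a,b)=(a_k,b_k)$. If $F_j(a)<u_k\le F_i(a)$, then $f<\eta$ ensures that stage $k$ places $i$ at $a$ and $j$ at $b$. These values of $u$ have measure $f$, so the variable is covered. The total mass for this class is at most $(n^2/4)(1+2n^{-1/3})$.

The three masses sum to at most $n^2/4+4n^{5/3}$. ∎

### 2.4 The Gap for a Given Sequence Length

The first construction reaches a gap of order $M^2$ using about $M^2$ positions. The second reaches order $n^2$ using about $n^2$ cores. We show that both sizes are nearly necessary.

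The main step is a rounding lemma for one rectangle of cores and positions. Its random slopes follow the overlap estimate used for Kakeya sets in [Córdoba, 1977]. Write $H_d=1+1/2+\dots+1/d$.

**Lemma 3.** *Fix a feasible solution. Let $L$ and $R$ be intervals of at most $d$ cores each, with $L$ before $R$. Let $A$ and $B$ be intervals of at most $h$ positions each, with $A$ before $B$. There is a random partial alignment, placing only cores of $L$ in $A$ and cores of $R$ in $B$, such that*

$$\Pr[l_i=a,\ l_j=b]\ge \frac{y_{ij}(a,b)}{\min\{h,\ 128\,dH_d\}}$$

*for every edge $(i,j)\in L\times R$ and all $(a,b)\in A\times B$.*

*Proof.* We may assume that all four intervals are nonempty. To get the denominator $h$, put all of $L$ at one uniformly chosen position of $A$. Independently draw a uniform $v\in(0,1]$, and put each $j\in R$ at $q_j(v)$ if this lies in $B$. The probability is at least $x_{j,b}/h\ge y_{ij}(a,b)/h$.

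For the other denominator, set $\varepsilon=1/(2d)$ and $\kappa=1/(8H_d)$. In the rest of the proof, only edges in $L\times R$ are considered. For an edge $e=(i,j)$, spread each mass $y_{ij}(a,b)$, for all $a\le b$ in $[n]$, uniformly over $q_i^{-1}(a)\times q_j^{-1}(b)$. This gives a probability measure $\pi_e$ on $(0,1]^2$. By (1), both of its marginals are uniform.

Choose $\alpha,\beta$ uniformly from $[-1,1]$ and $\sigma,\tau$ uniformly from $[\varepsilon,2\varepsilon]$, all independently. For $i\in L$ and $j\in R$, define

$$I_i=\alpha+\sigma(i-\min L)+[0,\varepsilon),\qquad J_j=\beta+\tau(j-\min R)+[0,\varepsilon).$$

The intervals $I_i$ are disjoint and increasing, and so are the $J_j$.

Given these intervals, each edge $e=(i,j)$ independently *proposes* with probability

$$p_e=(\kappa/\varepsilon)\,\pi_e(I_i\times J_j)\le\kappa .$$

Its proposal is a point $(u,v)$ drawn from $\pi_e$ conditioned on $I_i\times J_j$. Accept the proposal if no other edge at $i$ or $j$ proposes. For each accepted proposal with $q_i(u)\in A$ and $q_j(v)\in B$, place $i$ and $j$ at these positions. No core is placed twice. The order of the intervals and the monotonicity of $q$ show that this is a partial alignment.

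Fix $e=(i,j)$ and $(u,v)\in(0,1]^2$, and let $\mathcal E$ be the event $u\in I_i,\ v\in J_j$. For every $\sigma$, the condition $u\in I_i$ confines $\alpha$ to a subinterval of $[-1,1]$ of length $\varepsilon$. The same holds for $\tau$ and $\beta$. Hence $\Pr[\mathcal E]=\varepsilon^2/4$. Given $\mathcal E$, the two families of intervals remain independent, and $\tau$ is uniform and independent of $J_j$.

For $j'\ne j$ we have $J_{j'}=J_j+\tau(j'-j)$. Given $J_j$, a fixed point lies in $J_{j'}$ only if $\tau$ lies in an interval of length $\varepsilon/|j-j'|$. Given $\mathcal E$, this has probability at most $1/|j-j'|$. For an edge $e'=(i,j')$, the strip $I_i\times(0,1]$ has $\pi_{e'}$-measure at most $\varepsilon$. Therefore

$$\mathbb E[p_{e'}\mid\mathcal E]\le\frac{\kappa}{|j-j'|}.$$

The symmetric bound holds for edges $(i',j)$. Given $\mathcal E$, the probability that another edge at $i$ or $j$ proposes is thus at most $4\kappa H_d=1/2$.

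Integrating over $(u,v)\in q_i^{-1}(a)\times q_j^{-1}(b)$ with respect to $\pi_e$ gives

$$\Pr[l_i=a,\ l_j=b]\ge\frac{\kappa}{\varepsilon}\cdot\frac{\varepsilon^2}{4}\cdot\frac12\,y_{ij}(a,b)=\frac{y_{ij}(a,b)}{128\,dH_d}.\qquad∎$$

Rectangles along a diagonal can be rounded at the same time, which gives the general bound.

**Theorem 3.** *Let $\rho=\min\{M^2,n^2,M+n\}$. There are absolute constants $c_1,c_2>0$ such that*

$$c_1\,\rho\le\Gamma(M,n)\le c_2\,\rho\log^3\rho .$$

*In particular, over all templates and nonnegative gains, the worst gap for sequence length $N$ is $\Omega(N)$ and $O(N\log^3N)$.*

*Proof.* For the lower bound, apply Theorem 1 to the complete graph on $m=\min\{M,\lfloor\sqrt{n-2}\rfloor\}$ cores, with $K=m$. By monotonicity, $\Gamma(M,n)=\Omega(\min\{M^2,n\})$. Next apply Theorem 2 with $n'=\min\{n,\lfloor\sqrt M\rfloor\}$ positions and $T=n'$. This gives $\Gamma(M,n)=\Omega(\min\{n^2,M\})$. If $m<2$ or $n'<2$, the corresponding bound follows from $\Gamma\ge1$. One of the two minima is at least $\rho/2$.

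For the upper bound, Theorems 1 and 2 settle the cases $\rho=M^2$ and $\rho=n^2$. It remains to cover a feasible solution with mass $O((M+n)\log^3(M+n))$. The $n$ constant alignments, each with mass 1, cover all variables with $a=b$.

Give a variable $y_{ij}(a,b)$ with $a<b$ a *type* $(d,h)$. Here $d$ is the value of the highest binary digit in which $i-1$ and $j-1$ differ, and $h$ is defined likewise from $a-1$ and $b-1$. Then $d<M$ and $h<n$, and there are at most $\lceil\log_2M\rceil\lceil\log_2n\rceil$ types.

Fix a type. Cut the cores into consecutive intervals of length $2d$, and the positions into consecutive intervals of length $2h$. The last interval of each kind may be shorter. The products of these intervals form a grid of rectangles.

Each variable of this type lies in one rectangle. Its core $i$ is among the first $d$ cores of that rectangle, and $j$ is among the rest. Likewise, $a$ is among the first $h$ positions and $b$ is among the rest. Lemma 3 applies to each rectangle with this split.

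Group the rectangles into diagonals by the difference of their two grid indices. The number of diagonals is at most

$$\lceil M/(2d)\rceil+\lceil n/(2h)\rceil\le M/d+n/h .$$

Along a diagonal, both the cores and the positions increase. Hence the partial alignments from Lemma 3 combine into one. The type is therefore covered by mass at most

$$(M/d+n/h)\min\{h,\,128\,dH_d\}\le128\,MH_M+n .$$

Summing over the types proves the bound.

Finally, $M+n\le N+1$ for every template. Taking $\lfloor N/2\rfloor$ cores of length one gives $\rho=\Omega(N)$. ∎

## 3 Effect of the y-Clique Cuts

The quadratic gaps come from the order of the cores. Without the restriction $a\le b$, (1) is the relaxation used for side-chain positioning [Kingsford *et al.*, 2005]. Standard roundings bound the gap of that unordered problem by $\min\{M/2,n\}$. For $M/2$, round the star of a random vertex. For $n$, choose labels independently with probabilities proportional to $\sqrt{x_{i,a}}$. In threading, both procedures can put cores out of order.

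A small family of $y$-clique inequalities repairs the first procedure. Keeping the neighbors of a core in order is also the idea behind the star subproblems in the Lagrangian methods of [Yanev *et al.*, 2008]. We determine the exact worst-case effect of the corresponding cuts.

When $j<i$, write $y_{ij}(a,b)$ for $y_{ji}(b,a)$. Sums below run over the variables that exist.

**Definition 5.** *Let $j<j'$ be consecutive members of the sorted list of neighbors of core $i$. For $a\in[n]$ and $c\in[n-1]$, the star inequality is*

$$\sum_{a'\ne a}\sum_b y_{ij}(a',b)+\sum_{b>c}y_{ij}(a,b)+\sum_{b\le c}y_{ij'}(a,b)\le1. \tag{3}$$

Any two of its variables either place one core differently or put $j$ above $j'$. So (3) is a $y$-clique inequality. There are fewer than $2|E|n^2$ star inequalities, while there are $|E|n(n+1)/2$ pairwise variables.

**Theorem 4.** *Add all star inequalities to (1). The supremum of the gap over all contact graphs with $M$ cores, all $n$ and all nonnegative gains is then exactly $M/2$. If all $y$-clique inequalities are added, this supremum lies between $(M+1)/4$ and $M/2$.*

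*Proof.* The entries of $y_{ij}$ sum to 1, so (3) is equivalent to

$$\sum_{b\le c}y_{ij'}(a,b)\le\sum_{b\le c}y_{ij}(a,b). \tag{4}$$

Fix a core $i$. Draw its position $a$ from $x_i$, and draw a uniform $u\in(0,1]$. Put each neighbor $j$ at the $u$-quantile of the distribution $y_{ij}(a,\cdot)/x_{i,a}$. By (4), the neighbors are in order. Those before $i$ lie at or below $a$, and those after $i$ lie at or above $a$. We obtain a partial alignment with distribution $y_{ij}$ on every edge at $i$.

Give this distribution mass $1/2$, for each $i$. Every edge has two ends, so mass $M/2$ covers all variables. This proves both upper bounds.

For the lower bounds, take any contact graph and number its edges $0,\dots,|E|-1$. Put $K=2^{|E|}$ and $n=MK$. Let $x_i$ be uniform on the positions $(i-1)K+1+r_i$, where $0\le r_i<K$. On edge $(i,j)$ with number $t$, give gain 1 and value $1/K$ to the $K$ pairs satisfying

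$$r_j-r_i\equiv2^t\pmod K .$$

All other gains and $y$ values are zero. This solution satisfies (1) and has value $|E|$.

The edges on which an alignment gains contain no cycle. Indeed, a nonempty signed sum of distinct powers $2^t$ is nonzero and has absolute value less than $K$. Thus every alignment has value at most $M-1$.

Two positive variables can conflict only if their edges share a core. If both edges contain $i$, a conflict requires different positions for $i$. So a clique whose positive variables all involve one core has at most $K$ of them, and its inequality holds.

In particular, all star inequalities hold. The complete graph then gives a gap of at least $\binom M2/(M-1)=M/2$.

In a triangle-free graph, pairwise intersecting edges have a common core, so all $y$-clique inequalities hold. Join every odd core to every even core. This contact graph is triangle-free and gives a gap of at least $\lfloor M^2/4\rfloor/(M-1)\ge(M+1)/4$. ∎

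## 4 Conclusion

For nonnegative gains, the cutwidth of the contact graph is exactly the worst-case gap of the RAPTOR relaxation over all sequence lengths. The known integrality theorem is the case of cutwidth 1. Although the relaxation implies every $x$-clique inequality, a single $y$-clique inequality can be violated by a factor arbitrarily close to the cutwidth. The star inequalities reduce the worst gap from quadratic to linear in $M$. All the remaining $y$-clique inequalities together improve that worst case by less than a factor of two.

These are worst-case results, and they are consistent with the tightness observed on real proteins. They show that an explanation of that tightness must use properties of real scores or templates beyond the constraint set. We have not determined whether the logarithmic factors in Theorem 3 are necessary.

## References

- [Akutsu & Miyano, 1999] Akutsu, T., & Miyano, S. 1999. On the approximation of protein threading. *Theoretical Computer Science*, **210**, 261–275.
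- [Andonov *et al.*, 2004] Andonov, R., Balev, S., & Yanev, N. 2004. Protein threading: from mathematical models to parallel implementations. *INFORMS Journal on Computing*, **16**(4), 393–405.
- [Carr & Vempala, 2002] Carr, R., & Vempala, S. 2002. Randomized metarounding. *Random Structures and Algorithms*, **20**(3), 343–352.
- [Córdoba, 1977] Córdoba, A. 1977. The Kakeya maximal function and the spherical summation multipliers. *American Journal of Mathematics*, **99**, 1–22.
- [Kingsford *et al.*, 2005] Kingsford, C.L., Chazelle, B., & Singh, M. 2005. Solving and analyzing side-chain positioning problems using linear and integer programming. *Bioinformatics*, **21**(7), 1028–1036.
- [Lathrop, 1994] Lathrop, R.H. 1994. The protein threading problem with sequence amino acid interaction preferences is NP-complete. *Protein Engineering*, **7**, 1059–1068.
- [Xu *et al.*, 2003] Xu, J., Li, M., Kim, D., & Xu, Y. 2003. RAPTOR: optimal protein threading by linear programming. *Journal of Bioinformatics and Computational Biology*, **1**(1), 95–117.
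- [Xu *et al.*, 2004] Xu, J., Li, M., & Xu, Y. 2004. Protein threading by linear programming: theoretical analysis and computational results. *Journal of Combinatorial Optimization*, **8**(4), 403–418.
- [Yanev *et al.*, 2008] Yanev, N., Andonov, R., Veber, P., & Balev, S. 2008. Lagrangian approaches for a class of matching problems in computational biology. *Computers and Mathematics with Applications*, **55**(5), 1054–1067. arXiv:q-bio/0609001.

## 5 Appendix

### 5.1 Realizing the Gains by a Two-Letter Potential

Each lower bound above gives gain 1 to a set $Q$ of $y$ variables and gain 0 to the rest. Such gains arise from the alphabet $\{H,P\}$, with energy $-1$ for an $H$–$H$ contact and all other scores zero.

Give every core length $n(|Q|+|E|)$, and let $loc_i$ be the total length of the cores before $i$. The residue at offset $(t-1)n$ in core $i$ reads sequence index $loc_i+(t-1)n+l_i$. As $l_i$ ranges over $[n]$, different pairs $(i,t)$ read disjoint ranges of indices.

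If the $t$-th variable of $Q$ is $y_{ij}(a,b)$, put a contact between the residues at offset $(t-1)n$ in cores $i$ and $j$. Write $H$ at the indices

$$loc_i+(t-1)n+a\qquad\text{and}\qquad loc_j+(t-1)n+b .$$

Write $P$ at every index that receives no $H$. Use the remaining $|E|$ values of $t$ to give each edge of $G$ a contact that reads only $P$.

The contact graph is then $G$, and the pairwise energy tables are exactly the negatives of the required gains. This construction preserves $G$, $M$ and $n$. It lengthens the sequence, so it does not give the $\Omega(N)$ bound for this potential. We do not claim that its contact maps can be realized in three dimensions.

### 5.2 An Example of a Violated y-Clique

Apply Theorem 1 to the triangle, with the loop between cores 1 and 2, $K=2$ and $n=8$. The three listed alignments are

$$(1,1,3),\qquad(2,4,6),\qquad(5,7,8).$$

Let $x$, $y_{12}$ and $y_{23}$ be their averages. Let $y_{13}$ give value $1/3$ to each of $(2,3)$, $(5,6)$ and $(1,8)$. This solution satisfies (1). The four variables

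$$y_{12}(2,4),\qquad y_{12}(5,7),\qquad y_{13}(2,3),\qquad y_{13}(5,6)$$

conflict pairwise, and their sum is $4/3$.
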